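# The Optimal Trade-Off Between Rate and Sum Entropy for the Restricted Binary Multi-Way Relay Channel

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how much the users' codebooks must align in the binary multi-way relay channel with restricted (non-adaptive) encoders and a noisy uplink. For every number of users and every common rate up to capacity, we find all possible values of the entropy per channel use of the modulo-2 sum of the codewords. The converse holds for arbitrary codebooks and relay maps, and follows from a two-sided form of Mrs. Gerber's lemma that is valid for every input distribution. A perturbed functional-decode-forward strategy, combined with compression, meets the bound. As a consequence, we obtain the common-rate capacity when a listener who hears the uplink without noise must also decode every message.

## 1 Introduction

We study how much additive structure is needed to communicate over the binary multi-way relay channel (MWRC). In this network, $L$ users exchange messages of common rate $R$ through a relay, which hears a noisy copy of the modulo-2 sum $\boldsymbol S$ of their length-$n$ codewords. Ong, Johnson, and Kellett [1] found the common-rate capacity using functional-decode-forward. Their users share one linear code, so many message tuples produce the same sum. The *sum entropy* $\sigma=H(\boldsymbol S)/n$ is then only $(L-1)R$, whereas independent uniform random codebooks give $\min\{1,LR\}$.

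How much of this collapse does the channel force? The cut-set bound does not say, since the relay is not obliged to decode the sum or anything else.

We give the exact answer for the restricted model of [1]. Let the uplink have cross-over probability $\rho_0\in(0,\frac12)$, and let $D>0$ be the capacity of the worst downlink. At any rate $R$ up to capacity, the sum entropies of reliable codes fill the interval

$$(L-1)R\le\sigma\le\min\{1,\;LR,\;D+h(\alpha_R)\},\qquad\text{where }1-h(\alpha_R*\rho_0)=(L-1)R .$$

Here $h$ is the binary entropy function, $a*b=a(1-b)+b(1-a)$, and $\alpha_R\in[0,\frac12]$. This result gives the capacity of the MWRC with an additional noiseless listener, which can lie strictly below the cut-set bound. It also shows that when the uplink and the worst downlink are equally noisy, every capacity-achieving code leaves the relay with only $o(n)$ bits of uncertainty about $\boldsymbol S$.

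The capacity result of [1] was extended to unequal rates and finite fields in [2]. The advantage of linear codes in such networks is discussed in [3, 4], and structured codes were shown to be necessary for a multiple-access channel with feedback in [5]. Two kinds of converse for a non-decoding relay are closest to ours. For oblivious relaying [6], the relay does not know the codebook. Wu and Xie [7] let the relay know it, but treat random codebooks and lossless compression. In the present paper the codebooks are arbitrary, the relay knows them, and its processing may be lossy. We know of no earlier determination of the trade-off above.

Our main tool, Lemma 1, extends Mrs. Gerber's lemma of Wyner and Ziv [8]. It allows the side information to be generated from the channel *output*, with no assumption on the input law. Its proof applies the auxiliary variables of interactive source coding [9] to an input with memory. It also uses a single-letter inequality, Lemma 2, that Liu, Cuff, and Verdú [10] conjectured in an equivalent form for secret-key generation. We prove that inequality in the Appendix so that the paper is self-contained.

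Section 2 gives the model and Sec. 3 the upper bound. Section 4 presents a matching coding strategy and draws the consequences, and Sec. 5 concludes.

## 2 Channel Model

We use the model of [1], with $L\ge2$.

- Node 0 is the relay, and nodes $1,\dots,L$ are the users. Node $i$ sends $\boldsymbol X_i\in\{0,1\}^n$ and receives $\boldsymbol Y_i\in\{0,1\}^n$.

- The uplink is
$$\boldsymbol Y_0=\boldsymbol S\oplus\boldsymbol E_0,\qquad \boldsymbol S\triangleq\boldsymbol X_1\oplus\cdots\oplus\boldsymbol X_L. \tag{1}$$

- The downlinks are
$$\boldsymbol Y_i=\boldsymbol X_0\oplus\boldsymbol E_i,\qquad i=1,\dots,L. \tag{2}$$

All noise bits are independent, and those in $\boldsymbol E_i$ equal one with probability $\rho_i$. Throughout, $0<\rho_0<\frac12$, and $0\le\rho_i<\frac12$ for $i\ge1$.

In an $(n,k)$ code, the messages $W=(W_1,\dots,W_L)$ are independent uniform $k$-bit row vectors. The encoders are *restricted*: $\boldsymbol X_i$ is a function of $W_i$ alone. Each symbol sent by the relay is a function of the symbols it received earlier. User $i$ estimates $W$ from $(W_i,\boldsymbol Y_i)$.

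We call $(R,\sigma)$ *attainable* if there are $(n,k_n)$ codes, $n=1,2,\dots$, whose average error probability tends to zero while

$$k_n/n\to R,\qquad H(\boldsymbol S)/n\to\sigma .$$

The attainable set is convex by time sharing, and closed by a diagonal argument. Put

$$C_0=1-h(\rho_0),\qquad D=\min_{1\le i\le L}\{1-h(\rho_i)\},\qquad C=\frac{\min\{C_0,D\}}{L-1}.$$

By [1], $C$ is the common-rate capacity. For $0\le R\le C$, let $\alpha_R\in[0,\frac12]$ be the solution of $1-h(\alpha_R*\rho_0)=(L-1)R$. It is continuous and decreasing in $R$. Define

$$\Sigma(R)\triangleq\min\{1,\;LR,\;D+h(\alpha_R)\}. \tag{3}$$

## 3 An Upper Bound to the Sum Entropy

**Theorem 1.** *If $(R,\sigma)$ is attainable on the restricted binary MWRC, then $R\le C$ and $(L-1)R\le\sigma\le\Sigma(R)$.*

Only the term $D+h(\alpha_R)$ requires work. It comes from the following lemma.

**Lemma 1** (two-sided Mrs. Gerber's lemma). *Let $\boldsymbol S$ have any distribution on $\{0,1\}^n$. Let $\boldsymbol Y$ be its output through a memoryless binary-symmetric channel with cross-over probability $\rho\in(0,\frac12)$. Let $U$ take finitely many values, with $p(u|\boldsymbol s,\boldsymbol y)=\phi_u(\boldsymbol s)\chi_u(\boldsymbol y)$ for some non-negative functions $\phi_u,\chi_u$. Then, for every $\alpha\in[0,\frac12]$,*

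$$H(\boldsymbol S)-I(U;\boldsymbol S,\boldsymbol Y)\ge nh(\alpha)\quad\Longrightarrow\quad I(\boldsymbol S;\boldsymbol Y|U)\ge n\,[h(\alpha*\rho)-h(\rho)]. \tag{4}$$

When $U-\boldsymbol S-\boldsymbol Y$ is a Markov chain, (4) is the lemma of [8]. We need the chain $\boldsymbol S-\boldsymbol Y-U$. For uniform $\boldsymbol S$, that case also follows from [8], by reversing the channel. When $\boldsymbol S$ is drawn from a codebook, the reverse channel is generally not memoryless, and that argument is unavailable.

Write $p_\rho(y|x)$ for the transition law of the channel. The single-letter input to our proof is the following.

**Lemma 2.** *For $\rho,\alpha\in(0,\frac12)$, there is $s=s(\rho,\alpha)\in(0,1)$ with the following property. Let $X,Y$ be binary with $\Pr\{X\ne Y\}=\rho$, and let $Q$ take finitely many values. If $p(x,y,q)=p_\rho(y|x)\phi_q(x)\chi_q(y)$ with $\phi_q,\chi_q\ge0$, then*

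$$I(X;Y|Q)\ge h(\alpha*\rho)-h(\rho)+s\,[H(X,Y|Q)-h(\rho)-h(\alpha)]. \tag{5}$$

*Proof of Lemma 1.* The case $\alpha=0$ is trivial, and $\alpha=\frac12$ follows by continuity. So let $0<\alpha<\frac12$. In this proof, subscripts index time.

Put $Q_t=(U,S_{<t},Y_{>t})$. For $q=(u,s_{<t},y_{>t})$, the probability $p(s_t,y_t,q)$ equals

$$p_\rho(y_t|s_t)\Big[\sum_{s_{>t}}p(\boldsymbol s)\phi_u(\boldsymbol s)\prod_{j>t}p_\rho(y_j|s_j)\Big]\Big[\sum_{y_{<t}}\chi_u(\boldsymbol y)\prod_{j<t}p_\rho(y_j|s_j)\Big].$$

The first bracket depends only on $(q,s_t)$, and the second only on $(q,y_t)$. Hence Lemma 2 applies to $(S_t,Y_t,Q_t)$, whatever the law of $\boldsymbol S$.

Define

$$J=\sum_t I(S_t;Y_t|Q_t),\qquad K=\sum_tI(S_t;Y_{>t}|U,S_{<t})=\sum_tI(Y_t;S_{<t}|U,Y_{>t}),$$

where the last equality is the Csiszár sum identity [11, Sec. 2.3]. The chain rule gives

$$I(\boldsymbol S;\boldsymbol Y|U)\ge\sum_tI(S_t;Y_{\ge t}|U,S_{<t})=J+K, \tag{6}$$

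$$H(\boldsymbol S|U)=\sum_tH(S_t|Q_t)+K,\qquad H(\boldsymbol Y|U)=\sum_tH(Y_t|Q_t)+K. \tag{7}$$

Adding the two identities in (7), we get

$$H(\boldsymbol S,\boldsymbol Y|U)+I(\boldsymbol S;\boldsymbol Y|U)=\sum_tH(S_t,Y_t|Q_t)+J+2K .$$

Also, $H(\boldsymbol S,\boldsymbol Y|U)=H(\boldsymbol S)+nh(\rho)-I(U;\boldsymbol S,\boldsymbol Y)$. So (6) and the hypothesis in (4) yield

$$\sum_tH(S_t,Y_t|Q_t)\ge H(\boldsymbol S,\boldsymbol Y|U)-K\ge n\,[h(\rho)+h(\alpha)]-K .$$

Summing (5) over $t$ now gives $J\ge n[h(\alpha*\rho)-h(\rho)]-sK$. Since $s<1$ and $K\ge0$, the claim follows from (6). □

*Proof of Theorem 1.* The encoders are restricted, so $W-\boldsymbol S-\boldsymbol Y_0-\boldsymbol X_0-\boldsymbol Y_i$ is a Markov chain for each user $i$. By Fano's inequality,

$$n(L-1)R-o(n)\le I(W;\boldsymbol Y_i|W_i)\le\min\{H(\boldsymbol S|W_i),\;I(\boldsymbol S;\boldsymbol Y_i)\}. \tag{8}$$

This gives $\sigma\ge(L-1)R$ and, by data processing, $R\le C$. Clearly $\sigma\le\min\{1,LR\}$.

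Suppose that $\sigma>D+h(\alpha_R)$. Then $\alpha_R<\frac12$, and we can choose $\alpha\in(\alpha_R,\frac12)$ with $\sigma>D+h(\alpha)$. Let $i$ be a user with the noisiest downlink, and take $U=\boldsymbol Y_i$. We have

$$I(U;\boldsymbol S,\boldsymbol Y_0)\le I(\boldsymbol X_0;\boldsymbol Y_i)\le nD,$$

so the hypothesis in (4) holds for large $n$. Therefore

$$I(\boldsymbol S;\boldsymbol Y_i)=I(\boldsymbol S;\boldsymbol Y_0)-I(\boldsymbol S;\boldsymbol Y_0|U)\le n\,[1-h(\alpha*\rho_0)].$$

As $1-h(\alpha*\rho_0)<(L-1)R$, this contradicts (8). □

## 4 Perturbed Functional-Decode-Forward

At rate $R$, the uplink can tolerate extra noise of level $\alpha<\alpha_R$. There are two ways to turn this margin into sum entropy. A user can add a sparse, message-dependent perturbation to its linear codeword, which the relay then removes as noise. This resembles superposition coding [11, Ch. 5]. Alternatively, the users can send unrelated random codewords, which the relay quantizes at distortion $\alpha$, as in compress-forward [11, Ch. 16].

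In both cases, the attainable sum entropy exceeds the rate sent by the relay by up to $h(\alpha)$. We mix the two so as to fill the downlink.

### 4.1 Coding Strategy

Fix $0<R<C$. Take $\alpha\in(0,\alpha_R)$ close enough to $\alpha_R$ that $1-h(\alpha*\rho_0)<D$. Choose $\beta\in(\alpha*\rho_0,\frac12)$ and $\tau$ with

$$(L-1)R<\tau<1-h(\beta). \tag{9}$$

Then $\tau<\min\{D,1-h(\alpha)\}$. Choose $\theta\in(0,1)$ with

$$D'\triangleq(1-\theta)\tau+\theta\,[1-h(\alpha)]<D. \tag{10}$$

By the choice of $\theta$, we can bring $D'+h(\alpha)$ arbitrarily close to $\min\{1,D+h(\alpha)\}$.

#### 4.1.1 Uplink

A block of $N$ channel uses has two phases, of lengths $n_2=\lfloor\theta N\rfloor$ and $n_1=N-n_2$. Let $k=\lfloor NR\rfloor$ and $\kappa=\lfloor n_1\tau\rfloor$. Let $\Omega$ be the set of $n_1$-bit vectors of weight $\lfloor\alpha n_1\rfloor$. Draw the following independently and uniformly:

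- a binary $\kappa\times n_1$ matrix $\mathbb G$, and binary $k\times\kappa$ matrices $\mathbb A_1,\dots,\mathbb A_L$;
- a vector $\boldsymbol Z(w_1)\in\Omega$ for each message $w_1$ of user 1;
- a vector $\boldsymbol B_i(w_i)\in\{0,1\}^{n_2}$ for each user $i$ and each message $w_i$.

With all products taken modulo 2, the users send

$$\boldsymbol X_1=\big(W_1\mathbb A_1\mathbb G\oplus\boldsymbol Z(W_1),\ \boldsymbol B_1(W_1)\big),\qquad \boldsymbol X_i=\big(W_i\mathbb A_i\mathbb G,\ \boldsymbol B_i(W_i)\big),\quad i\ge2 .$$

For a message tuple $w$, put $V(w)=\bigoplus_iw_i\mathbb A_i$ and $\boldsymbol B(w)=\bigoplus_i\boldsymbol B_i(w_i)$. The sum of the codewords is

$$\boldsymbol S(w)=\big(V(w)\mathbb G\oplus\boldsymbol Z(w_1),\ \boldsymbol B(w)\big). \tag{11}$$

For $w\ne w'$, the three vectors $V(w)\oplus V(w')$, $\boldsymbol B(w)$, and $\boldsymbol B(w')$ are independent and uniform.

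In the first phase, the relay looks for the unique $v$ such that $v\mathbb G$ is within Hamming distance $\beta n_1$ of its observation. In the second phase, it maps its observation $\boldsymbol Y_0^{(2)}$ to a word $\hat{\boldsymbol Y}$ within distance $\alpha n_2$. For this it uses a fixed covering code with $2^{n_2[1-h(\alpha)]+o(N)}$ words, which exists by the usual random covering argument.

#### 4.1.2 Downlink

During the next block, the relay broadcasts $v$ and the index of $\hat{\boldsymbol Y}$. User $i$ then looks for the unique tuple $w$ such that $w_i=W_i$, $V(w)=v$, and $\boldsymbol B(w)$ is within distance $\beta n_2$ of $\hat{\boldsymbol Y}$.

### 4.2 Reliability of the Uplink

Probabilities below are averaged over the random code, and limits are taken as $N\to\infty$.

The first-phase observation differs from $V(W)\mathbb G$ by $\boldsymbol Z(W_1)\oplus\boldsymbol E_0^{(1)}$. Since $\beta>\alpha*\rho_0$, this vector has weight at most $\beta n_1$ with probability tending to one. For $v\ne V(W)$, the vector $(v\oplus V(W))\mathbb G$ is uniform and independent of it. By (9), a wrong $v$ passes the relay's test with probability at most $2^{\kappa-n_1[1-h(\beta)]}\to0$.

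In the second phase, $\boldsymbol B(W)$ is uniform, so $\boldsymbol Y_0^{(2)}$ is independent of $\boldsymbol E_0^{(2)}$. Thus

$$\hat{\boldsymbol Y}\oplus\boldsymbol B(W)=\big(\hat{\boldsymbol Y}\oplus\boldsymbol Y_0^{(2)}\big)\oplus\boldsymbol E_0^{(2)}$$

is the sum of a vector of weight at most $\alpha n_2$ and independent channel noise. Its weight is at most $\beta n_2$ with probability tending to one.

### 4.3 Reliability of the Downlink

The relay has $\kappa+n_2[1-h(\alpha)]+o(N)=ND'+o(N)$ bits to send in $N$ channel uses. By (10), one channel code delivers them to all users with vanishing maximal error probability.

By Sec. 4.2, the true tuple passes each user's test with probability tending to one. A wrong tuple satisfies $V(w)=V(W)$ and the distance condition with probability at most $2^{-\kappa-n_2[1-h(\beta)]}\le2^{1-N\tau}$. Each user examines $2^{(L-1)k}$ tuples, so (9) makes the error probability vanish.

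### 4.4 Counting Equal Sums

Let $\Gamma$ be the number of tuples $w\ne W$ with $\boldsymbol S(w)=\boldsymbol S(W)$.

Fix $w\ne w'$. The second components of $\boldsymbol S(w)$ and $\boldsymbol S(w')$ agree with probability $2^{-n_2}$, independently of the first components. If $V(w)\ne V(w')$, the first components agree with probability $2^{-n_1}$. The event $V(w)=V(w')$ has probability $2^{-\kappa}$, and on it they agree exactly when $\boldsymbol Z(w_1)=\boldsymbol Z(w_1')$. Since $2^\kappa|\Omega|\le2^{n_1[\tau+h(\alpha)]}\le2^{n_1}$, we obtain

$$\Pr\{\boldsymbol S(w)=\boldsymbol S(w')\}\le\begin{cases}2^{1-\kappa-n_2},&w_1=w_1',\\ 2^{1-\kappa-n_2}/|\Omega|,&w_1\ne w_1'.\end{cases}$$

Now $\kappa+n_2\ge N\tau-1$, and $\kappa+n_2+\log_2|\Omega|=N[D'+h(\alpha)]+o(N)$. Summing over at most $2^{(L-1)k}$ tuples of the first kind and $2^{Lk}$ of the second gives

$$\mathbb E\,\Gamma\le o(1)+2^{N[LR-D'-h(\alpha)]+o(N)}. \tag{12}$$

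By Markov's inequality, some fixed code has both its error probability and its value of $\mathbb E\,\Gamma$ at most three times the ensemble averages. For this code, $H(W|\boldsymbol S)=\mathbb E\log_2(1+\Gamma)\le\log_2(1+\mathbb E\,\Gamma)$. Hence

$$H(\boldsymbol S)=Lk-H(W|\boldsymbol S)\ge N\min\{LR,\;D'+h(\alpha)\}-o(N). \tag{13}$$

### 4.5 The Optimal Trade-Off and Its Consequences

**Theorem 2.** *On the restricted binary MWRC of Sec. 2, the pair $(R,\sigma)$ is attainable if and only if*

$$0\le R\le C\quad\text{and}\quad(L-1)R\le\sigma\le\min\{1,\;LR,\;D+h(\alpha_R)\}. \tag{14}$$

*Proof of Theorem 2.* Necessity is Theorem 1.

For sufficiency, let $0<R<C$. Send $M$ independent message tuples in $M+1$ blocks, with the relay one block behind and the users sending zeros in the last block. This respects causality, and multiplies the rate and the sum entropy by $M/(M+1)$. Other code lengths are handled by padding with zeros.

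Let $N\to\infty$ first. Then let $M\to\infty$, $\alpha\to\alpha_R$, and $D'+h(\alpha)\to\min\{1,D+h(\alpha_R)\}$. By (13), Theorem 1, and a diagonal argument, $(R,\Sigma(R))$ is attainable.

In the strategy of [1], $\boldsymbol S$ is a function of the $L-1$ vectors $W_l\oplus W_{l+1}$. That strategy therefore attains $(R,(L-1)R)$. Convexity gives the values of $\sigma$ in between. Closedness and the continuity of $\Sigma$ give the cases $R=0$ and $R=C$. □

For a first consequence, add a *listener* who observes $\boldsymbol S$ without noise, does not transmit, and must decode all $L$ messages. The strategy of [1] fails in this network at every positive rate.

**Corollary 1.** *The common-rate capacity of the restricted binary MWRC with a listener is*

$$C_{\rm lis}=\max\big\{R\in[0,C]:\ LR\le\min\{1,\;D+h(\alpha_R)\}\big\}. \tag{15}$$

*Proof.* If the listener decodes reliably, Fano's inequality gives $\sigma=LR$, and Theorem 1 gives $R\le C_{\rm lis}$. Conversely, let $0<R<C_{\rm lis}$. Then $R<C$ and $LR<\min\{1,D+h(\alpha_R)\}$, so we can choose the parameters with $LR<D'+h(\alpha)$. By (12), the listener's error probability in a block is at most $\mathbb E\,\Gamma\to0$. □

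For example, take $L=2$ and all cross-over probabilities equal to $0.2$. Then $C_{\rm lis}\approx0.241$. The cut-set bound is $\min\{C,1/L\}\approx0.278$, and a relay that decodes all messages is limited to $C_0/L\approx0.139$.

Next, we find how much of the sum the relay can leave undecoded at capacity.

**Corollary 2.** *Suppose that $C_0\le D$. Over reliable code sequences of rate $C$, the possible limits of $H(\boldsymbol S|\boldsymbol Y_0)/n$ are exactly the numbers in $[0,\min\{D-C_0,\,C\}]$. In particular, if $C_0=D$, every such sequence has $H(\boldsymbol S|\boldsymbol Y_0)=o(n)$.*

*Proof.* Here $(L-1)C=C_0$ and $\alpha_C=0$. By (8), $I(\boldsymbol S;\boldsymbol Y_0)/n\to C_0$. Hence $H(\boldsymbol S|\boldsymbol Y_0)/n=H(\boldsymbol S)/n-C_0+o(1)$, and (14) gives the first claim. The second follows because the proof of Theorem 1 applies along any subsequence. □

Finally, small sum entropy forces the codebooks to lie, in the sense of entropy, in few cosets of a single linear code.

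**Corollary 3.** *Let a code sequence attain $(R,\sigma)$, and put $\varepsilon=\sigma-(L-1)R$. There are linear codes $\mathcal C_n\subseteq\{0,1\}^n$ such that, for every user $i$,*

$$|\dim\mathcal C_n-n\sigma|\le11L\varepsilon n+o(n),\qquad H(\boldsymbol X_i\bmod\mathcal C_n)\le11L\varepsilon n+o(n).$$

*If $C_0=D$ and $R=C$, then necessarily $\varepsilon=0$.*

*Proof.* For random vectors $A,B$ in $\{0,1\}^n$, let $d[A;B]=H(A'\oplus B')-\frac12H(A)-\frac12H(B)$, where $A',B'$ are independent copies. Gowers, Green, Manners, and Tao [12, Theorem 1.8] proved that some subspace, with uniform element $\boldsymbol U$, satisfies $d[A;\boldsymbol U]+d[B;\boldsymbol U]\le11\,d[A;B]$. Apply this with $A=B=\boldsymbol S$, and call the subspace $\mathcal C_n$.

Add independent copies $\boldsymbol X_1',\dots,\boldsymbol X_L'$ of the codewords to $\boldsymbol S$, one at a time. By data processing and (8), step $i$ raises the entropy by at most

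$$I\Big(\boldsymbol X_i';\ \boldsymbol X_i'\oplus\bigoplus_{j\ne i}\boldsymbol X_j\Big)=H(\boldsymbol S)-H(\boldsymbol S|W_i)\le\varepsilon n+o(n).$$

So $d[\boldsymbol S;\boldsymbol S]\le L\varepsilon n+o(n)$. With $\boldsymbol U$ independent of $\boldsymbol S$, we get

$$[H(\boldsymbol S\oplus\boldsymbol U)-H(\boldsymbol S)]+[H(\boldsymbol S\oplus\boldsymbol U)-H(\boldsymbol U)]\le11L\varepsilon n+o(n).$$

Both brackets are non-negative, and their difference is $\dim\mathcal C_n-H(\boldsymbol S)$. The second bracket equals $H(\boldsymbol S\bmod\mathcal C_n)$, which is at least $H(\boldsymbol X_i\bmod\mathcal C_n)$ by independence. The last assertion follows from Theorem 1. □

## 5 Conclusion

We have found every attainable pair of common rate and sum entropy for the restricted binary MWRC with a noisy uplink. When the uplink and the worst downlink are equally noisy, the codeword alignment used by functional-decode-forward is unavoidable at capacity. Otherwise, each spare bit of downlink capacity allows one more bit of sum entropy, and running the uplink below its capacity allows a further $h(\alpha_R)$, up to the trivial limit $\min\{1,LR\}$. The converse uses the independence of the codewords from the uplink noise, so the question for adaptive encoders remains open.

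## Appendix: Proof of Lemma 2

Notation in this appendix is local, and entropies are in nats. Put $r=1-2\rho$ and $m=1-2\alpha$, both in $(0,1)$. Let $T(t)=\operatorname{artanh}t$. For $|t|\le1$, define

$$\psi(t)=\sum_{j\ge1}\frac{t^{2j}}{2j(2j-1)},\qquad \eta(t)=\sum_{j\ge1}\frac{t^{2j}}{2j(2j+1)} .$$

Then $\psi(t)=\ln2-h(\frac{1-t}2)$, $\psi'=T$, and

$$(1+t)\ln(1+t)=\psi(t)+t\,[1-\eta(t)]. \tag{16}$$

For $0<t<1$, set

$$\omega(t)=\frac{\eta'(t)}{\psi'(t)},\qquad\Delta(t)=\omega(t)-\omega(rt),\qquad v(t)=\ln\frac{T(t)}{rT(rt)} .$$

The constant in Lemma 2 is $s=e^{-v(m)}=rT(rm)/T(m)\in(0,1)$. For $|z|\le1$, put

$$f_z=\psi-z\eta,\qquad F_z(t)=f_z(rt)-sf_z(t).$$

Lemma 3 collects one-variable estimates. Lemma 4 uses them to bound the excess of $F_z$ over $F_z(m)$. Lemma 5 merges two biases into one, with enough slack to absorb that excess.

**Lemma 3.** *On $(0,1)$, we have $0<\omega<1$ and $v'>0$, and $\Delta$ is positive and increasing. Moreover,*

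$$(1-t)\,T\Delta\le\frac{1-r^2}{10},\qquad\frac{T\Delta^2}{v'}\le\frac{3(1-r^2)}{40}. \tag{17}$$

*Proof.* Comparing coefficients of $\eta'$ and $\psi'$ gives $0<\omega<1$. Write $x=t^2$, $g(x)=t/T(t)$, and $w(x)=(1-g(x))/x$. Then $\omega(t)=w(x)$.

Kaluza's theorem [13] states that if $a_0=1$, $a_j>0$, and $a_j^2\le a_{j-1}a_{j+1}$ for $j\ge1$, then $1/\sum_ja_jx^j=1-\sum_{j\ge1}b_jx^j$ with all $b_j\ge0$. Taking $a_j=1/(2j+1)$, we see that $w(x)=\frac13+\frac4{45}x+\cdots$ has non-negative coefficients. So $w\ge\frac13$, and $\Delta$ is positive and increasing.

Differentiation gives $(\ln g)'=-\frac{1-w}{2(1-x)}\ge-\frac1{3(1-x)}$. Therefore

$$g(\xi)\le g(x)\Big(\frac{1-\xi}{1-x}\Big)^{1/3},\qquad0\le\xi\le x. \tag{18}$$

Let $u=\sqrt{1-x}$. We use Carlson's bound $g\le(1+2u)/3$ [14]. It is equivalent to $3\sinh T\le T(2+\cosh T)$, which holds coefficientwise. Differentiating $w$ and inserting this bound, we get

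$$\frac{(1-x)w'}{g}=\frac{g+u^2-2u^2/g}{2x^2}\le\frac{1+6u}{6(1+2u)(1+u)^2}\le\frac15. \tag{19}$$

The last step amounts to $1-6u+30u^2+12u^3\ge0$, which holds because the quadratic part has no real root.

Define $\lambda>1$ by $\lambda^3=(1-r^2x)/(1-x)$, so that $(1-x)(\lambda^3-1)=(1-r^2)x$. By (18) and (19),

$$T\Delta=\frac t{g(x)}\int_{r^2x}^xw'(\xi)\,d\xi\le\frac35\,t(\lambda-1),$$

$$Tv'=\frac1{g(x)}\Big[\frac{g(x)}{1-x}-\frac{g(r^2x)}{1-r^2x}\Big]\ge\frac{1-\lambda^{-2}}{1-x}>0 .$$

Since $3(\lambda-1)\le\lambda^3-1$, the first line gives

$$(1-t)T\Delta\le\frac{(1-r^2)t^3}{5(1+t)}\le\frac{1-r^2}{10}.$$

The two lines together give

$$\frac{T\Delta^2}{v'}\le\frac9{25}\cdot\frac{(1-r^2)x^2\lambda^2}{(\lambda+1)(\lambda^2+\lambda+1)}\le\frac9{25}\cdot\frac{1-r^2}{\lambda+2+2/\lambda}\le\frac{3(1-r^2)}{40},$$

because $\lambda+2+2/\lambda\ge2+2\sqrt2>4.8$. □

**Lemma 4.** *For $|z|<1$ and $0\le t\le1$,*

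$$F_z(t)-F_z(m)\le s(1-r^2)\Big(\frac16+\frac z{30}\Big)z^2 .$$

*Proof.* On $(0,1)$, direct differentiation gives

$$F_0'(t)=sT(t)\big[e^{v(m)-v(t)}-1\big],\qquad F_z'(t)=[1-z\omega(rt)]F_0'(t)+zsT(t)\Delta(t). \tag{20}$$

In particular, $F_0'$ is positive before $m$ and negative after $m$.

*Case $z\ge0$.* By (20), $F_z$ increases on $[0,m]$. So take $t=m+\delta$ with $0\le\delta\le1-m$. In this case, $T$, $\Delta$, and $v'$ denote values at $m$.

The power series show that $(t^2F_1'(t))'=2tF_0'(t)$, which is non-positive for $t\ge m$. As $F_1'(m)=sT\Delta>0$, we get $F_1'(t)\le sT\Delta$ on $[m,1)$. Next,

$$-F_0''(t)=\frac{s-r^2+r^2(1-s)t^2}{(1-t^2)(1-r^2t^2)}.$$

This equals $sTv'>0$ at $m$, and it increases on $[m,1)$. Since $F_z=(1-z)F_0+zF_1$, it follows that

$$\begin{aligned}F_z(t)-F_z(m)&\le sT\big[z\Delta\delta-\tfrac12(1-z)v'\delta^2\big]\\&=sT\big[z^2\Delta\delta+(1-z)\big(z\Delta\delta-\tfrac12v'\delta^2\big)\big]\\&\le sz^2\Big[(1-m)T\Delta+\frac{T\Delta^2}{2v'}\Big].\end{aligned}$$

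By (17), this is at most $\frac{11}{80}s(1-r^2)z^2$, and $\frac{11}{80}<\frac16$.

*Case $z<0$.* By (20), $F_z$ decreases on $[m,1]$. On $(0,m)$, (20) and $e^y-1\ge y$ give

$$-F_z'(t)\le sT(t)\big[\,|z|\Delta(t)-v(m)+v(t)\big].$$

The bracket is increasing, negative near $0$, and positive at $m$. Let $t_0$ be its zero. For $t\le m$, (17) and the monotonicity of $\Delta$ give

$$F_z(t)-F_z(m)\le s|z|\int_{t_0}^mT\Delta\le s|z|\,\frac{3(1-r^2)}{40}\cdot\frac{v(m)-v(t_0)}{\Delta(t_0)}=\frac3{40}s(1-r^2)z^2 .$$

Finally, $\frac3{40}<\frac2{15}\le\frac16+\frac z{30}$. □

**Lemma 5.** *Let $a,b\in[-1,1]$, $z=rab$, and $t=\sqrt{a^2+b^2-a^2b^2}$. Then*

$$F_z(a)+F_z(b)-(1-s)f_z(z)\le F_z(t)-s(1-r^2)\Big(\frac16+\frac z{30}\Big)a^2b^2 .$$

*Proof.* Write $A=a^2$, $B=b^2$, and $x=t^2$. The coefficient of $t^{2j}$ in $f_z$ is

$$c_j=\frac1{2j}\Big(\frac1{2j-1}-\frac z{2j+1}\Big)>0 .$$

We have $x+AB=A+B$, and both $A$ and $B$ lie in $[AB,x]$. By convexity, $\delta_j\triangleq x^j+(AB)^j-A^j-B^j\ge0$. Using $s-r^{2j}\le s(1-r^{2j})$, we obtain

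$$\begin{aligned}F_z(a)+F_z(b)-(1-s)f_z(z)-F_z(t)&=\sum_jc_j\big[(s-r^{2j})\delta_j-s(1-r^{2j})(AB)^j\big]\\&\le s\sum_j\gamma_j\,\frac{x^j-A^j-B^j}j,\end{aligned} \tag{21}$$

where

$$\gamma_j=jc_j(1-r^{2j})=\frac14\Big[1-z+\frac1{2j-1}+\frac z{2j+1}\Big]\cdot\frac{1-r^{2j}}j .$$

Both factors are positive and decreasing in $j$, and $\gamma_j=O(1/j)$.

Let $\ell_k(y)=\sum_{j\le k}y^j/j$ and $e_k=\ell_k(x)-\ell_k(A)-\ell_k(B)$. Then $e_k=0$ when $B=0$, and

$$\frac{\partial e_k}{\partial B}=\frac{B^k-x^k}{1-B}\le0\qquad(0\le B<1).$$

So $e_k\le0$ for all $k$. Also, $e_1=-AB$ and $e_k=O(1+\ln k)$. Summation by parts shows that the right side of (21) equals

$$s\sum_k(\gamma_k-\gamma_{k+1})e_k\le-s(\gamma_1-\gamma_2)AB .$$

The lemma follows, since

$$\gamma_1-\gamma_2=\frac{1-r^2}2\Big[1-\frac z3-(1+r^2)\Big(\frac13-\frac z5\Big)\Big]\ge(1-r^2)\Big(\frac16+\frac z{30}\Big).\qquad\square$$

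*Proof of Lemma 2.* Relabel the bits as $\pm1$. Given any value of $Q$ of positive probability, the law of $(X,Y)$ has the form

$$p(x,y)=\frac{(1+rxy)(1+ax)(1+by)}{4(1+z)},\qquad a,b\in[-1,1],\quad z=rab .$$

Its marginals and correlation satisfy

$$p(x)=\frac{(1+ax)(1+rbx)}{2(1+z)},\qquad p(y)=\frac{(1+by)(1+ray)}{2(1+z)},\qquad \mathbb E[XY]-r=\frac{(1-r^2)ab}{1+z}. \tag{22}$$

Let $H$ and $I$ be the joint entropy and the mutual information of this law. Let $H_0=\ln2+h(\rho)$ and $I_0=\ln2-h(\rho)$ be their values at $a=b=0$. By (16) and (22),

$$(1+z)\,\mathbb E\ln(1+aX)=f_z(a)+z,\qquad(1+z)\,\mathbb E\ln(1+rbX)=f_z(rb)+z .$$

The same identities hold for $Y$ with $a$ and $b$ exchanged. Moreover, $(1+z)\ln(1+z)=f_z(z)+z$, and $\ln(1+rxy)$ is affine in $xy$ with slope $T(r)$. Hence

$$\begin{aligned}(1+z)(H_0-H)&=f_z(a)+f_z(b)-f_z(z)+z+T(r)(1-r^2)ab,\\(1+z)(I_0-I)&=f_z(ra)+f_z(rb)-f_z(z)+z-T(r)(1-r^2)ab .\end{aligned}$$

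As $z^2\le a^2b^2$, Lemmas 4 and 5 give $F_z(a)+F_z(b)-(1-s)f_z(z)\le F_z(m)$. The right side is affine in $z=rab$. Consequently, there is a constant $\mu$, depending only on $r$ and $m$, such that

$$(1+z)\big[(I_0-I)-s(H_0-H)\big]\le(1+z)F_0(m)+\mu\,ab .$$

Divide by $1+z$ and average over $Q$. By (22), the average of $ab/(1+z)$ is zero, because $\Pr\{X\ne Y\}=\rho$. Thus

$$I_0-I(X;Y|Q)-s\,[H_0-H(X,Y|Q)]\le F_0(m)=\ln2-h(\alpha*\rho)-s\,[\ln2-h(\alpha)],$$

which is (5). □
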